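# The Memory Needed for Online Sampling in Bayesian Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Mangoubi and Vishnoi sample from each of the $T$ successive posteriors of Bayesian logistic regression with $\mathrm{polylog}(T)$ gradient evaluations per epoch. Their algorithm retains every observation, and their guarantee is for i.i.d. data. We determine how much a sampler must retain when the data may arrive in any order. With a standard Gaussian prior and covariates in the unit ball of $\mathbb R^d$, the answer is $\mathrm{polylog}(T)$ bits for $d=1$, $\widetilde\Theta(T^{1/2})$ for $d=2$, $\widetilde\Theta(T^{3/4})$ for $d=3$, and $\widetilde\Theta(T)$ for every fixed $d\ge4$. More generally, we find the exponent for every fixed dimension and every polynomial scale of the prior. The lower bound is unconditional and allows constant total variation error. It holds for reorderings of well-specified i.i.d. samples, which need only polylogarithmic memory in their original order. The upper bound is attained by a deterministic weighted subset of the data. We also show that a sampler allowed $\mathrm{polylog}(T)$ gradient evaluations of past observations per epoch still needs $T^{1-O(1/d)}$ bits of its own.

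## 1 Introduction

This paper is about the following one-pass sampling problem. Write $\phi(s)=1/(1+e^{-s})$.

**Problem 1.1.** Observations $(u_t,y_t)\in\mathbb R^d\times\{\pm1\}$ with $\|u_t\|\le M$ arrive at epochs $t=1,\dots,T$. The posterior at epoch $t$ is
$$\pi_t(\theta)\propto e^{-\alpha\|\theta\|^2/2}\prod_{k\le t}\phi(y_k\langle u_k,\theta\rangle).$$
A sampler sees each observation once and carries $S$ bits from one epoch to the next. On every stream and at every epoch, it must output a point whose law is within total variation (TV) distance $\varepsilon$ of $\pi_t$. How small can $S$ be?

Without the limit on memory, this is the main application in [LMV19]. Their Theorem 2.3 makes the work per epoch polylogarithmic for well-specified i.i.d. data. Their algorithm needs access to all past observations and caches a gradient for each, so its storage is linear in $T$. One would like to remove both the storage and the assumption on the stream. The question arises in several settings.

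- **Streaming Bayesian inference.** Particle filters, online Laplace approximations, streaming variational Bayes [BBW+13] and streaming coresets [HCB16] replace the past by a short summary. The posterior does not depend on the order of the data, so one might hope that a good summary need not either.
- **Online prediction.** Bayesian logistic regression has logarithmic regret on arbitrary sequences [KN04, FKL+18]. Implementations by sampling go back over the whole history [DCZ26].
- **Distributed inference.** One site may have to summarize its data before it knows what another site holds.

Our main contribution is the solution of Problem 1.1, up to logarithmic factors, in every fixed dimension. For $M=\alpha=1$ it reads:

| Dimension | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| Bits necessary and sufficient | $\widetilde\Theta(1)$ | $\widetilde\Theta(T^{1/2})$ | $\widetilde\Theta(T^{3/4})$ | $\widetilde\Theta(T)$ |

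Thus, from dimension four on, no extension of [LMV19] to arbitrary orders can substantially improve on its storage. In dimensions two and three it can, but only by a fixed power of $T$.

The usual route to such a lower bound puts points in convex position and isolates one with a very long parameter vector. A Gaussian prior limits this, because it keeps the posterior within distance $O(\sqrt T)$ of the origin. At that scale the construction holds only about $T^{(d-2)/4}$ points. We gain the missing factor $\sqrt T$ by replacing each point with a cluster, and recovering the cluster from the combined force it exerts on the posterior.

## 2 Our algorithm and results

### 2.1 Assumptions

We assume nothing about the stream beyond $\|u_t\|\le M$. The prior and the bound on the covariates enter only through
$$R:=M\sqrt{T/\alpha}.$$
The condition number of $-\log\pi_t$ is at most $1+R^2/4$.

Fix $d$ and $q\ge1$. Throughout, $T$ is sufficiently large, $1\le R\le T^q$, $T^{-q}\le\varepsilon\le1/4$, and $S\ge1$. Implicit constants depend only on $d$ and $q$, and tildes hide powers of $\log T$. A sampler knows the parameters and the current epoch. It may compute without limit within an epoch, and has a free read-only random string.

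Rescaling $\theta$, we take $M=1$, so $\alpha=T/R^2$. Represent an observation by $z=-yu$ and let $\ell(s)=\log(1+e^s)$. Then $\ell'=\phi$ and $0<\phi'(s)\le\min\{1/4,e^{-|s|}\}$. A collection $A$ of points of the unit ball, with weights $w_z\ge0$ (by default 1), has *potential*
$$F_A(\theta)=\frac\alpha2\|\theta\|^2+\sum_{z\in A}w_z\,\ell(\langle z,\theta\rangle)$$
and posterior $\pi_A\propto e^{-F_A}$. We call $\langle z,\theta\rangle$ the *logit* of $z$ at $\theta$.

### 2.2 Algorithm for one-pass sampling

The algorithm tracks a convex set $K_t$ that holds almost all the mass of every future posterior. It keeps the observations that are badly misclassified somewhere in $K_t$, and compresses the others.

Let $\lambda=\min\{R,T^{1/d}\}$ if $d\ge2$, and $\lambda=R$ if $d=1$. A point $z$ is *shallow* for a set $K$ if $\max_{\theta\in K}\langle z,\theta\rangle\le2\lambda$, and *deep* otherwise. Let $\delta=\varepsilon/(8T)$, and let $\zeta$ be the largest power of two below $\delta/(6RT)$.

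**Algorithm 1.** Start with $A_0=\emptyset$. At epoch $t$:

1. Round each coordinate of $z_t$ toward zero to a multiple of $\zeta$. Add the result to $A_{t-1}$ with weight 1, obtaining $A_t^+$.
2. Let $K_t=\{\theta:F_{A_t^+}(\theta)\le2T-2\delta t\}$.
3. Consider all ways to give the shallow points new weights in $\zeta\mathbb Z_{\ge0}$ that do not increase the total weight and change the potential by at most $\delta$ on $K_t$. Choose one with the fewest nonzero weights. Discard the points of weight zero, obtaining $A_t$.
4. Store $A_t$ and output a fresh sample from $\pi_{A_t}$.

### 2.3 Result in the one-pass setting

**Theorem 2.1 (Memory of online sampling).** *Let $\mathfrak M=1$ if $d=1$, and otherwise let*
$$\mathfrak M=\min\Big\{R^{d-1},\ \sqrt T\,R^{(d-2)/2},\ T\Big\}.$$

1. *Every sampler for Problem 1.1 has $S=\Omega(\mathfrak M/\log T)$. This holds for $\varepsilon=1/4$, and for streams whose coordinates have $O(\log T)$ bits.*
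2. *Algorithm 1 solves Problem 1.1 with $S=O(\mathfrak M\log^{2d+3}T)$. Its outputs at different epochs are independent.*

Taking $R=\sqrt T$ gives the table above. The first term of $\mathfrak M$ is the smallest when $R\le T^{1/d}$. For $d\ge3$, the memory becomes linear at $R=T^{1/(d-2)}$. For $d=2$ it stays $\widetilde O(\sqrt T)$ at every polynomial prior variance.

### 2.4 Application to reordered i.i.d. data

The lower bound can be caused by order alone. Let $M=\alpha=1$. Call a distribution $P$ on the unit ball *regular* if $\mathbb E_P[uu^\top]\succeq I/(2d)$. Draw $T$ covariates i.i.d. from $P$, with labels from the logistic model with true parameter $0$. Such data satisfy the hypotheses of [LMV19, Theorem 2.3] with constant parameters.

**Theorem 2.2 (The cost of reordering).** *Let $d\ge2$ and $\varepsilon=1/4$.*

1. *There is a sampler with $\mathrm{polylog}(T)$ bits that, for every regular $P$, with probability $1-1/T$ over the data, is accurate at all epochs when the data arrive as drawn.*
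2. *Suppose that for every regular $P$, with probability at least $1/2$ over the data, a sampler is accurate at all epochs on every permutation of the data. Then it uses $\widetilde\Omega(T^{\min\{d/4,1\}})$ bits.*

Part 1 is an application of the polynomial statistics of [HAB17], included for contrast. Section 8 gives a further lower bound for samplers that may revisit past observations.

## 3 Related work

**Online sampling.** Narayanan and Rakhlin [NR17] track changing log-concave distributions with a random walk. Lee, Mangoubi and Vishnoi [LMV19] use cached gradients to reach polylogarithmic cost under smoothness, concentration and drift assumptions. High-accuracy sampling from a fixed finite sum is treated in [CCDR26]. These works count oracle calls and do not charge for keeping the functions. One-pass posterior approximations are analyzed under statistical or boundedness assumptions in [HAB17, LCKC26], and Bayesian coresets in [HCB16, Cam24].

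**Compressing the logistic loss.** The closest lower bounds concern multiplicative approximation of the loss.

| Work | Object approximated | Lower bound | Setting |
|---|---|---|---|
| [MSSW18] | optimal loss | $\Omega(T/\log T)$ bits | planar data with intercept, no prior |
| [CIM+19] | regularized loss | $T^{(1-\kappa)/5-o(1)}$ points | $d=3$, $\alpha\asymp T^\kappa$, weighted subsets only |
| [WY23, DDK24] | loss | nearly linear in a separability parameter | growing dimension, no prior |
| This work | posterior, in TV | $\Omega(\mathfrak M/\log T)$ bits, nearly matched | every fixed $d$, any summary |

These bounds do not transfer directly to sampling. A sampler reveals the loss only where the posterior has mass, and the prior restricts where later data can move that mass. To our knowledge, no tight bound for Problem 1.1 was known. We take from [MSSW18, ABL+20, WY23] the idea of querying a summary by appending observations.

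**Geometric techniques.** Li, Lin and Woodruff [LLW23] find dimension-dependent exponents for sketching $\sum_k|\langle z_k,\theta\rangle|^p$, using harmonic analysis for the lower bound and local moment matching for the upper bound. We follow that division of labor. Lemma 5.4 uses the Fourier method of discrepancy theory [BC87]. Lemma 6.1 is a known form of economical cap covering [BL88, AM18], and we include a short proof. The counting argument in Section 8 is that of Borodin and Cook [BC82].

## 4 Proof overview

**Where the exponent comes from.** The posterior lies in a convex set of radius $O(R)$ on which the potential is $O(T)$. A cross-section of this set has dimension $d-1$, and so has at most about $(R/\lambda)^{(d-2)/2}$ essentially different caps of depth $\lambda$. The logistic function resolves logits at unit scale, so a cap has about $\lambda^{d-1}$ degrees of freedom. On the other hand, only $O(T/\lambda)$ observations can be misclassified by margin $\lambda$ at one point. The two counts agree at $\lambda=T^{1/d}$, where the total is $\sqrt T R^{(d-2)/2}$.

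**Bounding the memory from below (Section 5).** We fill each cap of a paraboloid with a cluster encoding $\lambda^{d-1}$ bits. A short list of continuations of the stream lets us read the gradient of the potential at any point of a cap, up to the noise of the posterior. Different clusters give gradients that differ on the same scale as this noise. Repeating each observation a large constant number of times makes the difference dominate.

**Bounding the memory from above (Section 6).** There are few deep points. The losses of the shallow points lie close to a low-dimensional space of piecewise polynomials, so Carathéodory's theorem compresses them.

## 5 Proof of the lower bound (Theorem 2.1, part 1)

### 5.1 Bounding the TV error

The first lemma is used for both bounds.

**Lemma 5.1.** *Let $A,A'$ each have total weight at most $T$. If $|F_A-F_{A'}|\le\xi$ wherever $\min\{F_A,F_{A'}\}\le T$, then $\|\pi_A-\pi_{A'}\|_{\rm TV}\le2\xi+e^{-T/6}$.*

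*Proof.* Let $F$ be either potential. On $\|\theta\|\le1/T$ we have $F\le T\log2+2$, so $\int e^{-F}=\Omega(T^{-d}2^{-T})$. Also
$$\int_{F>T}e^{-F}\le e^{-0.9T}\int e^{-\alpha\|\theta\|^2/20}\,d\theta\le e^{-0.9T}\,\mathrm{poly}(T).$$
Hence each posterior gives mass at most $e^{-T/6}/2$ to the set where both potentials exceed $T$. Conditioned on the complement, their density ratio lies in $[e^{-2\xi},e^{2\xi}]$. ∎

The set in the lemma lies in the ball of radius $2R$. So rounding the data to $O(\log T)$ bits changes each posterior by $o(1)$. It therefore suffices to prove our lower bounds for samplers that accept real inputs and have error at most $0.3$.

### 5.2 Reading a gradient from samples

Let $m,N$ be integers with $\alpha\le m\le N$. Let $\bar\theta$ satisfy $N\le\alpha\|\bar\theta\|^2\le4N$, and let $\Pi$ be the orthogonal projection onto $\bar\theta^\perp$. Put $H=\alpha I+m\Pi$ and $\|y\|_H^2=y^\top Hy$, and let $\|\cdot\|_*$ be the dual norm. For $\|z\|\le1$, write $s_z=\langle z,\bar\theta\rangle$. Splitting $z$ along $\bar\theta^\perp$ and $\bar\theta$ gives
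$$\|z\|_*\le\frac1{\sqrt m}+\frac{|s_z|}{\sqrt N}\le\frac{1+|s_z|}{\sqrt m}.\tag{1}$$
Call a multiset $A$ *tame at $\bar\theta$* if
$$\sum_{z\in A}e^{-|s_z|/4}\le m\qquad\text{and}\qquad\|\nabla F_A(\bar\theta)\|_*\le3\sqrt N.$$

**Lemma 5.2.** *There are constants $r,B$, depending only on $d$, such that the following holds when $\sqrt m\ge2(r+1)$. Let $E=\{\theta:\|\theta-\bar\theta\|_H\le r\}$. For each $g$ with $\|g\|_*\le3\sqrt N$, there is a multiset $P=P(\bar\theta,g)$ of at most $(2d+22)N$ points of the unit ball such that, for every $A$ tame at $\bar\theta$:*

1. *if $\|\nabla F_A(\bar\theta)-g\|_*\le1$, then $\pi_{A\cup P}(E)\ge0.9$;*
2. *if $\|\nabla F_A(\bar\theta)-g\|_*\ge B$, then $\pi_{A\cup P}(E)\le0.1$.*

*Proof.* We have $|\langle g,\bar\theta\rangle|\le\|g\|_*\|\bar\theta\|_H\le6N$. Since $4\phi(-1)>1$, some $\tau\in(0,1/(6N)]$ solves
$$24N\tau\,\phi(-\tau\langle g,\bar\theta\rangle)=1.$$
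Moreover $\|\tau g\|\le\tau\sqrt{\alpha+m}\,\|g\|_*<1$. Let $b_1,\dots,b_{d-1}$ be an orthonormal basis of $\bar\theta^\perp$. Let $P$ consist of $24N$ copies of $-\tau g$, and $m$ copies of each of $\pm b_1,\dots,\pm b_{d-1}$. For $\Phi=F_{A\cup P}$ we get
$$\nabla\Phi(\bar\theta)=\nabla F_A(\bar\theta)-g.$$

We claim that
$$H/3\preceq\nabla^2\Phi(\theta)\preceq22H\qquad\text{when }\|\theta-\bar\theta\|_H\le r+1.\tag{2}$$
In this region $|\langle b_i,\theta\rangle|\le1/2$, so the prior and the points $\pm b_i$ together contribute between $H/3$ and $H$. The copies of $-\tau g$ contribute at most $6N\tau^2\|g\|_*^2H\preceq2H$. For $z\in A$, (1) gives $|\langle z,\theta\rangle-s_z|\le(1+|s_z|)/2$, so $\phi'(\langle z,\theta\rangle)\le e^{(1-|s_z|)/2}$. Thus $A$ contributes at most
$$\frac1m\sum_{z\in A}e^{(1-|s_z|)/2}(1+|s_z|)^2\,H\preceq\frac{19}m\sum_{z\in A}e^{-|s_z|/4}\,H\preceq19H.$$
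This proves (2).

For statement 1, write $u=\|\theta-\bar\theta\|_H$ and take $r\ge12$. By (2), $\Phi(\theta)-\Phi(\bar\theta)$ is at most $12$ when $u\le1$, and at least $r^2/6-r\ge r$ when $u=r$. By convexity it is at least $u$ whenever $u\ge r$. Hence
$$\pi_{A\cup P}(E^c)\le\frac{e^{12}\int_{\|y\|\ge r}e^{-\|y\|}dy}{\mathrm{vol}\{\|y\|\le1\}},$$
which is at most $0.1$ for a suitable $r=r(d)$.

For statement 2, let $B=22(r+1)+3$. Choose $v$ with $\|v\|_H=1$ and $\langle\nabla\Phi(\bar\theta),v\rangle\le-B$. Then $\langle\nabla\Phi,v\rangle\le-3$ throughout the region in (2). So $\Phi(\theta+v)\le\Phi(\theta)-3$ for $\theta\in E$, and $\pi_{A\cup P}(E)\le e^{-3}\pi_{A\cup P}(E+v)<0.1$. ∎

### 5.3 The hard data sets

Let $d\ge2$ and $k=d-2$. Let $\gamma$ be a small constant and $w_0$ a large integer constant, both depending only on $d$. For the rest of Section 5, set
$$N=\Big\lfloor\frac T{2d+23}\Big\rfloor,\qquad\rho=\frac12\sqrt{\frac N\alpha},\qquad\lambda=\Big\lfloor\min\Big\{\gamma\rho,\Big(\frac N{20dw_0}\Big)^{1/d}\Big\}\Big\rfloor,$$
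$$w=\Big\lfloor\frac N{20d\lambda^d}\Big\rfloor,\qquad m=20w\lambda^k,\qquad J=\Big\lfloor\min\Big\{\sqrt{\gamma\rho/\lambda},\ \lambda^{1/k}\Big\}\Big\rfloor,$$
with $J=1$ if $k=0$. Then $\rho\asymp R$ and $\lambda\asymp\min\{R,T^{1/d}\}$.

The lower bound is trivial if $d=1$ or $R=O(1)$, so we may assume that $\lambda$ exceeds any given constant. We have $w\ge w_0$, $J\ge1$ and $N/(2d\lambda^2)\le m\le N$. Hence $\alpha=N/(4\rho^2)\le m$ for small $\gamma$, and $\sqrt m\ge2(r+1)$ for large $w_0$.

Clusters are indexed by $i\in\{0,\dots,J-1\}^k$. Put $h=1/\sqrt{\rho\lambda}$ and $p_i=4d\lambda h\,i\in\mathbb R^k$. For $j\in\{0,\dots,\lambda-1\}^k$ and $\beta\in\{0,\dots,\lambda-1\}$, define a data point in $\mathbb R\times\mathbb R^k\times\mathbb R$ by
$$z(i,j,\beta)=\frac12\Big(\frac\beta\rho-\frac{\|p_i\|^2}2-h\langle j,p_i\rangle,\ \ p_i+hj,\ \ 1\Big).$$
For $a\in[0,1]^k$ and $\eta\in[-d\lambda,\lambda]$, define a test point by
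$$\bar\theta(i,a,\eta)=2\Big(\rho,\ \ \rho p_i+\frac ah,\ \ \eta-\frac{\rho\|p_i\|^2}2-\frac{\langle p_i,a\rangle}h\Big).$$

Since $J^2\lambda\le\gamma\rho$, each of $\|p_i\|$, $h\|j\|$, $\|a\|/(h\rho)$, $\beta/\rho$ and $|\eta|/\rho$ is $O(\sqrt\gamma)$. For small $\gamma$ we therefore have $\|z\|\le1$ and $2\rho\le\|\bar\theta\|\le4\rho$. The latter says that $N\le\alpha\|\bar\theta\|^2\le4N$.

Expanding the inner product gives
$$\langle z(i',j,\beta),\bar\theta(i,a,\eta)\rangle=\eta+\beta+\langle j,a\rangle-8d^2\lambda\|i'-i\|^2+4d\langle i'-i,\lambda a-j\rangle.\tag{3}$$
For $i'=i$ this is $\eta+\beta+\langle j,a\rangle\in[-d\lambda,d\lambda]$. For $i'\ne i$, we use $\|i'-i\|\ge1$ and $\|\lambda a-j\|\le d\lambda$ to bound it above by $d\lambda-4d^2\lambda\le-\lambda$.

By the Gilbert–Varshamov bound, there is a set of at least $\exp(\lambda^{d-1}/8)$ binary words, indexed by $(j,\beta)$, any two of which differ in at least $\lambda^{d-1}/4$ places. Choose one word $\sigma^i$ for each cluster, and take $w\sigma^i_{j,\beta}$ copies of $z(i,j,\beta)$. Let $\mathcal A$ be the family of all data sets obtained in this way. Each has at most $wJ^k\lambda^{d-1}\le w\lambda^d\le N$ points, and
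$$\log|\mathcal A|\ge J^k\lambda^{d-1}/8.\tag{4}$$

**Lemma 5.3.** *Every $A\in\mathcal A$ is tame at every test point.*

*Proof.* Consider a test point of cluster $i$. Summing geometric series in $\beta$, this cluster contributes at most $2w\lambda^k/(1-e^{-1/4})\le10w\lambda^k$ to $\sum e^{-|s_z|/4}$. The other clusters contribute at most $w\lambda^de^{-\lambda/4}\le9w\lambda^k$. The total is at most $m$.

Next, $\nabla F_A(\bar\theta)=\alpha\bar\theta+\sum\phi(s_z)z$, and $\|\alpha\bar\theta\|_*\le2\sqrt N$. By (1), a point of cluster $i$ contributes at most $1/\sqrt m+d\lambda/\sqrt N$ in dual norm. Any other point contributes at most $(1+\lambda)e^{-\lambda}/\sqrt m\le1/(\lambda\sqrt m)$. So the sum has dual norm at most
$$\frac{2w\lambda^{d-1}}{\sqrt m}+\frac{dw\lambda^d}{\sqrt N}=2\sqrt{\frac{w\lambda^d}{20}}+\frac{dw\lambda^d}{\sqrt N}\le\sqrt N.\qquad∎$$

### 5.4 Bounding the separation between gradients

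**Lemma 5.4.** *Let $\Delta_{j,\beta}\in\{0,\pm1\}$ have at least $\lambda^{d-1}/4$ nonzero entries, and let*
$$U(a,\eta)=\sum_{j,\beta}\Delta_{j,\beta}\,\phi(\eta+\beta+\langle j,a\rangle).$$
*There is $c_1=c_1(d)>0$ such that, for large $\lambda$, $|U|\ge c_1\lambda^{k/2}$ somewhere in $[0,1]^k\times[-d\lambda,\lambda]$.*

*Proof.* Let $\psi(s)=\phi(s+1/4)-\phi(s)$, so $0<\psi(s)\le e^{-|s|}$. The Fourier transform of $\phi'$ is $\pi\omega/\sinh(\pi\omega)$. Hence $|\widehat\psi(\omega)|=2\pi|\sin(\omega/8)/\sinh(\pi\omega)|$, which is at least an absolute constant $c_0>0$ on $[2\pi,4\pi]$.

Put $V(a,\eta)=U(a,\eta+1/4)-U(a,\eta)$. Plancherel's theorem in $\eta$ gives
$$\int_{[0,1]^k}\int_{\mathbb R}V^2\,d\eta\,da\ge\frac{c_0^2}{2\pi}\int_{2\pi}^{4\pi}\int_{[0,1]^k}\Big|\sum_{j,\beta}\Delta_{j,\beta}\,e^{\mathrm i\omega(\beta+\langle j,a\rangle)}\Big|^2da\,d\omega.$$
Restrict the inner integral to $[0,2\pi/\omega]^k$. This cube has volume at least $2^{-k}$, and the functions $e^{\mathrm i\omega\langle j,a\rangle}$ are orthogonal on it. The functions $e^{\mathrm i\omega\beta}$ are orthogonal on $[2\pi,4\pi]$. So the right side is at least $c_0^22^{-k}\sum\Delta_{j,\beta}^2=\Omega(\lambda^{d-1})$.

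Since $0\le\beta+\langle j,a\rangle\le(d-1)\lambda$, the decay of $\psi$ shows that the values $\eta\notin[-d\lambda,\lambda-1/4]$ contribute $O(\lambda^{2d}e^{-2\lambda})$ to the left side. The remaining domain has volume $O(\lambda)$. Thus $V^2=\Omega(\lambda^k)$ at some point $(a,\eta)$ of it. Finally, $|U|\ge|V|/2$ at $(a,\eta)$ or at $(a,\eta+1/4)$. ∎

### 5.5 Setting the constants; proof of the lower bound

Let $\Theta$ be the set of test points with $(a,\eta)$ on a grid of mesh $\lambda^{-d-1}$. It has size $\mathrm{poly}(T)$. Suppose $A,A'\in\mathcal A$ differ in cluster $i$, and let $\Delta$ be the difference of their words there. By (3), the derivative of $F_A-F_{A'}$ in the last coordinate at $\bar\theta(i,a,\eta)$ is
$$\frac w2\big(U(a,\eta)+O(\lambda^de^{-\lambda})\big).$$
The function $U$ is $O(\lambda^d)$-Lipschitz. By Lemma 5.4, some $\bar\theta\in\Theta$ therefore satisfies
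$$|\partial_dF_A(\bar\theta)-\partial_dF_{A'}(\bar\theta)|\ge\frac{c_1}4w\lambda^{k/2}=\frac{c_1}4\sqrt{\frac w{20}}\,\sqrt m>3B\sqrt m,\tag{5}$$
once $w_0$ is large enough in terms of $c_1$ and $B$.

For each $\bar\theta\in\Theta$, fix a 1-net of $\{g:\|g\|_*\le3\sqrt N\}$ in the corresponding dual norm. It has $O(N^{d/2})$ points. Run $L=O(\log T)$ independent copies of the sampler on $A\in\mathcal A$. Record their states and the length of $A$. We show that this record determines $A$.

For each $\bar\theta$ and each $g$ in its net, continue all the copies from the recorded states on $P(\bar\theta,g)$. The stream has length at most $(2d+23)N\le T$. Accept $g$ if most of the final outputs lie in $E$.

Each output lies in $E$ with probability at least $0.6$ in case 1 of Lemma 5.2, and at most $0.4$ in case 2. There are $\mathrm{poly}(T)$ pairs $(\bar\theta,g)$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we accept every pair in case 1 and reject every pair in case 2.

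On this event, each $\bar\theta$ has an accepted $g$, and every accepted $g$ satisfies
$$|g_d-\partial_dF_A(\bar\theta)|\le B\|e_d\|_H\le B\sqrt{2m}.$$
By (5), these values identify $A$.

Some fixed choice of the random strings therefore recovers at least half of $\mathcal A$, and so
$$LS+\log_2(T+1)\ge\log_2|\mathcal A|-1.$$
If $R\le T^{1/d}$, then $\lambda\asymp R$, and the right side of (4) is $\Omega(R^{d-1})$. Otherwise $\lambda\asymp T^{1/d}$, and it is
$$\Omega\big(\min\{(R/\lambda)^{k/2},\lambda\}\,\lambda^{d-1}\big)=\Omega\big(\min\{\sqrt T R^{(d-2)/2},T\}\big).$$
In both cases $S=\Omega(\mathfrak M/\log T)$. ∎

## 6 Proof of the upper bound (Theorem 2.1, part 2)

Here $\lambda,\delta,\zeta$ are as in Section 2.2. In particular $1\le\lambda\le R$.

### 6.1 Bounding the number of caps

We use the existence of self-concordant barriers [NN94, Chapter 2]. Every nonempty bounded open convex $\Omega\subset\mathbb R^D$ carries a $C^3$ function $\Psi$ with positive definite Hessian and the following properties. Writing $\|v\|_x^2=v^\top\nabla^2\Psi(x)v$, for each $x\in\Omega$:

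- if $\|y-x\|_x=s<1$, then $y\in\Omega$ and $(1-s)\|\cdot\|_x\le\|\cdot\|_y\le\|\cdot\|_x/(1-s)$;
- $\langle\nabla\Psi(x),y-x\rangle\le\nu$ for all $y\in\Omega$, where $\nu$ depends only on $D$.

**Lemma 6.1.** *Let $D\ge1$, and let $C\subset\mathbb R^D$ be a compact convex subset of a ball of radius $2R$. Let $C_\lambda$ be its closed $\lambda$-neighborhood. Then $C$ is covered by $O((R/\lambda)^{(D-1)/2}\log(2R/\lambda))$ ellipsoids $E$, each centered at a point $x\in C$ and satisfying $x+4(E-x)\subset C_\lambda$.*

*Proof.* Take a barrier for the interior $\Omega$ of $C_\lambda$. Let $W(x,s)=\{y:\|y-x\|_x\le s\}$. Choose centers in $C$ one at a time, each outside the ellipsoids $W(x,1/4)$ of the earlier centers, for as long as possible. These ellipsoids have the required containment, so it remains to count them.

The ellipsoids $W(x,1/10)$ are disjoint. Indeed, if those of $x$ and a later center $x'$ met, then $\|x'-x\|_x\le\frac1{10}+\frac1{10}(\frac{10}9)^2<\frac14$. Each has mass $\Omega(1)$ under the measure $\sqrt{\det\nabla^2\Psi}\,dy$. By concavity of the distance to $\partial\Omega$, each lies at distance at least $0.9\lambda$ from $\partial\Omega$.

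Let $\Omega_s$ be the set of points of $\Omega$ whose distance to $\partial\Omega$ is in $[s,2s)$. By convexity, its volume is $O(sR^{D-1})$. On $\Omega_s$, the second barrier property gives $\|\nabla\Psi\|\le\nu/s$. The map $\nabla\Psi$ is injective, so Cauchy–Schwarz and a change of variables give
$$\int_{\Omega_s}\sqrt{\det\nabla^2\Psi}\le\sqrt{\mathrm{vol}(\Omega_s)\,\mathrm{vol}(\nabla\Psi(\Omega_s))}=O\big((R/s)^{(D-1)/2}\big).$$
Sum over $s=\lambda/2,\lambda,2\lambda,\dots$ up to $3R$. ∎

### 6.2 Bounding the size of the summary

Let $n_\lambda=(R/\lambda)^{(d-2)/2}\log^2T$.

**Lemma 6.2.** *Let $A$ have at most $T$ points and total weight at most $T$. Let $K$ be a compact convex set containing $0$ on which $F_A\le2T$.*

1. *The deep points have total weight $O(n_\lambda T/\lambda)$. If $\lambda=R$, there are none.*
2. *The shallow points admit a reweighting as in step 3 of Algorithm 1 with $O(n_\lambda\lambda^{d-1}\log^{2d}T)$ nonzero weights.*

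*Proof.* The prior term shows that $K$ lies in the ball of radius $2R$. In particular, no point is deep if $\lambda=R$.

A *slice* is a nonempty intersection of $K$ with a hyperplane $\{\theta_i=\pm2^j/\sqrt d\}$, where $j\ge0$ is an integer. There are $O(\log T)$ slices. Every $\theta\in K$ with $\|\theta\|\ge1$ equals $cy$ for some $c\in[1,2]$ and some $y$ in a slice. Cover each slice, within its hyperplane, by Lemma 6.1 with $D=d-1$. For $d=1$ a slice is a point and serves as its own ellipsoid. There are $O(n_\lambda)$ ellipsoids in all.

If $E$, centered at $x$, belongs to the slice $C$, then $x\pm4(y-x)\in C_\lambda$ for every $y\in E$. Hence for $\|z\|\le1$,
$$\langle z,x\rangle+4\max_{y\in E}|\langle z,y-x\rangle|\le\max_{y\in C}\langle z,y\rangle+\lambda.\tag{6}$$

**Proof of statement 1.** If $z$ is deep, its maximum logit $s$ over some slice exceeds $\lambda$. Apply (6) to an ellipsoid containing the maximizer. This gives $\langle z,x\rangle+4(s-\langle z,x\rangle)\le s+\lambda$, so $\langle z,x\rangle\ge2\lambda/3$. Since $\ell(s')\ge s'$ and $F_A(x)\le2T$, the points assigned in this way to one center $x$ have total weight at most $3T/\lambda$.

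**Proof of statement 2.** Cover each ellipsoid $E$ by $O(\lambda^{d-1})$ pieces $y_0+(E-x)/\lambda$ with $y_0\in E$. A *cell* is either the unit ball, or the set of all $cy$ with $c\in[1,2]$ and $y$ in one piece. The $O(n_\lambda\lambda^{d-1})$ cells cover $K$. Shrink them so that they partition $K$.

Let $z$ be shallow, and fix a piece. Write $s=\langle z,y_0\rangle$ and $v=\max_{y\in E}|\langle z,y-x\rangle|$. By (6),
$$4v\le3\lambda-\langle z,x\rangle\le3\lambda+|s|+v.$$
So on the piece, $|\langle z,y\rangle-s|\le v/\lambda\le1+|s|/3$.

Put $\Lambda=\log(4T/\delta)=O(\log T)$. There are two cases.

- If $|s|\ge3\Lambda$, the logit has constant sign and magnitude at least $\Lambda$ on the cell. The loss of $z$ is then within $e^{-\Lambda}$ of a linear function, possibly zero.
- Otherwise the logit lies in $[-10\Lambda,10\Lambda]$ on the cell, as it also does on the unit ball. The function $\ell$ is analytic, with at most linear growth, on the strip $|\mathrm{Im}\,s|\le1$. Bernstein's approximation theorem [Tre13, Theorem 8.2] gives polynomials of degree $p$ with error $O(\Lambda^2)e^{-\Omega(p/\Lambda)}$ on this interval. This is at most $e^{-\Lambda}$ for some $p=O(\Lambda^2)$.

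Let $\mathcal P$ be the space of functions on $K$ that are polynomials of degree at most $p$ on each cell. Its dimension is $O(n_\lambda\lambda^{d-1}\Lambda^{2d})$. We have shown that the loss of each shallow $z$ is uniformly within $e^{-\Lambda}$ of some $f_z\in\mathcal P$.

By Carathéodory's theorem, there are nonnegative weights on at most $\dim\mathcal P+1$ shallow points that preserve both $\sum w_z$ and $\sum w_zf_z$. They change the potential on $K$ by at most $2Te^{-\Lambda}=\delta/2$. Rounding them down to multiples of $\zeta$ costs at most $T\zeta(2R+1)\le\delta/2$ more. ∎

### 6.3 Induction over epochs; proof of the upper bound

We first show that $K_{t+1}\subset K_t$. Both sets are convex and contain $0$ in their interiors, since all the potentials are at most $T\log2$ there. On $\partial K_t$,
$$F_{A_{t+1}^+}\ge F_{A_t}\ge2T-2\delta t-\delta>2T-2\delta(t+1).$$
So $K_{t+1}$ does not meet $\partial K_t$, and the inclusion follows.

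**Memory.** Because the sets shrink, a shallow point stays shallow. Hence a deep point has never been reweighted, and has weight 1. By Lemma 6.2, $A_t$ has $O(n_\lambda\lambda^{d-1}\log^{2d}T)$ points. Here we use that deep points occur only when $\lambda=T^{1/d}$, in which case $T/\lambda=\lambda^{d-1}$. Also $|A_t|\le T$. Thus $|A_t|=O(\mathfrak M\log^{2d+2}T)$, and each weighted point takes $O(\log T)$ bits.

**Accuracy.** Let $F_t$ be the true potential. At each epoch $s\le t$, steps 1 and 3 each introduce an error of at most $\delta$ on $K_s\supset K_t$. So $|F_{A_t}-F_t|\le2\delta t$ on $K_t$. Both potentials exceed $T$ on $\partial K_t$ and are below $T$ at $0$. By convexity, both exceed $T$ outside $K_t$. Lemma 5.1 now bounds the TV error by $4\delta T+e^{-T/6}\le\varepsilon$.

The sets $A_t$ are determined by the stream, so the outputs are independent. ∎

## 7 Proof for the application to reordered data (Theorem 2.2)

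**Part 1.** The labels are fair coins, so $\mathbb Ez=0$ and $\mathbb Ezz^\top\succeq I/(2d)$. Apply Hoeffding's inequality entrywise. There is a constant $C$ such that, with probability $1-1/T$, for all $C\log T\le t\le T$,
$$\Big\|\sum_{k\le t}z_k\Big\|\le\frac t{20d}\qquad\text{and}\qquad\sum_{k\le t}z_kz_k^\top\succeq\frac t{4d}I.$$
Since $\ell(s)\ge\log2+s/2+s^2/10$ for $|s|\le1$, we get $F_t>F_t(0)$ on the unit sphere. The mode then lies in the unit ball. For smaller $t$, the equation $\nabla F_t=0$ bounds its norm by $t=O(\log T)$.

Each $\pi_t$ is 1-strongly log-concave, so all but $o(1)$ of its mass lies in a fixed ball of radius $O(\log T)$. On that ball, replace $\ell$ by a polynomial of degree $O(\log^2T)$ with error $T^{-2}$. Store the running sum of the resulting polynomials in $\theta$, with $\mathrm{polylog}(T)$ bits per coefficient. Sampling from the corresponding density on the ball has error $o(1)$.

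**Part 2.** Let $n=\lfloor T/(8\log T)\rfloor$, and let $z_1,\dots,z_n$ be any stream. Let $P$ be the equal mixture of the uniform distribution on this list and the uniform distribution on the standard basis. It is regular.

Each draw selects entry $k$ of the list with label $-1$ with probability $1/(4n)$. So all $n$ entries occur with that label, except with probability at most $ne^{-T/(4n)}<1/2$. Some data set therefore both contains the list and is handled correctly in every order. One of its orders begins with $z_1,\dots,z_n$.

The first $n$ outputs do not depend on later data. Hence the sampler solves Problem 1.1 with horizon $n$, and Theorem 2.1 applies with $R=\sqrt n$. ∎

## 8 Result with access to past observations

The algorithm of [LMV19] may evaluate gradients of old observations. We now allow this too: the sampler may *look* at any past observation, and the archive is not counted in $S$. One look suffices for one gradient evaluation.

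**Theorem 8.1 (Memory and gradient evaluations).** *Let $M=\alpha=1$, $\varepsilon=1/4$ and $d\ge9$. Suppose a sampler is accurate on every stream, carries $S$ bits, and makes at most $QT$ looks in expectation on every stream, where $Q\ge1$. Then*
$$SQ=\widetilde\Omega\big(T^{1-12/(d+4)}\big).$$

Storing everything gives $SQ=\widetilde O(T)$, so the exponent is optimal up to $O(1/d)$.

*Proof.* Let $\Lambda=\log^2T$. For small $\xi>0$, choose unit vectors $v_1,\dots,v_n\in\mathbb R^{d-1}$ at pairwise distance at least $\xi$, with $n\asymp\xi^{-(d-2)}$ even. Put $v_0=0$ and $\rho=\lceil16\Lambda/\xi^2\rceil$. Choose $\xi$ so that $136n\rho^3\le T$ and $\xi^{-(d+4)}\asymp T/\Lambda^3$. Then $n^2/T=\widetilde\Omega(T^{1-12/(d+4)})$.

**The stream.** Let $\sigma\in\{0,1\}^n$ be uniformly random, and let $c\in(0,1)$ solve $c\phi(c)=\phi(-1)$. The stream has three parts, of total length at most $T$.

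1. There are $60n\rho^3$ copies of each of $(-1/\rho,0)$ and $(c/\rho,0)$.
2. Then come $n$ slots in uniformly random order. Slot $j$ holds eight copies of $\sigma_jz_j$, where $z_j=\frac12(-1+\xi^2/4,\ v_j)$.
3. Then come queries $i=1,\dots,n$. Query $i$ consists of $8\rho$ copies of $(1/2,\ (v_{i-1}-v_i)/8)$.

**The sample after query $i$ reveals $\sigma_i$.** Let $\theta^{(i)}=\rho(1,v_i)$. At this point, $z_i$ and all query points have logit at least $2\Lambda$. Every $z_j$ with $j\ne i$ has logit at most $-2\Lambda$. In the posterior $\pi$ after query $i$, replace $\ell(s)$ by $s$ for points of the first kind and by $0$ for points of the second kind. Call the resulting distribution $\mu_i$.

Under $\mu_i$, the first coordinate is independent of the rest, and the rest have law $N((\rho-4\sigma_i)v_i,I)$. In the first coordinate, part 1 contributes a potential with derivative zero at $\rho$ and second derivative at least $6n\rho$ on $[\rho-1,\rho+1]$. The other terms have total derivative less than $6n\rho$ in magnitude on this interval. So the mode of $\mu_i$ is within distance 5 of $\theta^{(i)}$.

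By strong log-concavity, $\mu_i$ gives mass $1-o(1)$ to the ball of radius $\Lambda$ about $\theta^{(i)}$. We have $\pi\propto e^{-W}\mu_i$, where $W\ge0$ everywhere and $W\le Te^{-\Lambda}$ on that ball. Hence
$$\|\pi-\mu_i\|_{\rm TV}\le\mathbb E_{\mu_i}[1-e^{-W}]=o(1).$$
Comparing the output's component along $(0,v_i)$ with $\rho-2$ thus recovers $\sigma_i$ with probability at least $0.6$. A majority vote over $L=O(\log T)$ copies recovers all of $\sigma$ with probability at least $0.9$.

**Counting looks.** Let $b=\lceil3(LS+\log_2(10n))\rceil$. If $b>n$, then $S=\widetilde\Omega(n)$ and we are done. Otherwise, form $\lfloor n/b\rfloor$ blocks of $b$ consecutive queries.

Fix a block, the random strings, and a value for the $L$ states at the start of the block. The answers in the block are then given by a decision tree that opens slots. We may let an opened slot reveal both $j$ and $\sigma_j$. Stop the tree once it has opened $n/2$ slots, and pad it so that it opens exactly that many.

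The revealed indices form a uniformly random half of $\{1,\dots,n\}$, and the remaining bits are still uniform. Let $Y$ count the unrevealed indices in the block. The probability of answering the whole block correctly is at most $\mathbb E2^{-Y}\le(3/4)^b$. The last step uses that a convex function of a sum has no larger mean under sampling without replacement than with replacement [Hoe63, Theorem 4].

Take a union bound over blocks and states. The probability that some block is answered correctly with at most $n/2$ looks is at most $n2^{LS}(3/4)^b\le0.1$. So with probability at least $0.8$, every block uses more than $n/2$ looks. This gives $LQT\ge0.4n\lfloor n/b\rfloor$, and hence $SQ=\widetilde\Omega(n^2/T)$. ∎

## 9 Discussion and future work

**The role of the drift assumption.** Our bounds are consistent with [LMV19]. For $\alpha=1$, their Assumption 3 with polylogarithmic constant keeps the mode within polylogarithmic distance of the origin. The streams of Section 5 move the posterior a distance of order $\sqrt T$. Theorem 2.2 shows that reordering benign data is enough to create this difficulty.

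**Running time and dimension.** We bound only the state that Algorithm 1 carries between epochs, and make no claim about the cost of step 3. The gap between our two bounds is $\log^{O(d)}T$, so they do not determine the dependence on a growing dimension.

**The exact trade-off.** Theorem 8.1 is not known to be tight for any fixed $d$, and says nothing for $d\le8$. It is open whether $\mathrm{polylog}(T)$ looks per epoch lower the exponents $1/2$, $3/4$ and $1$ in dimensions two, three and four.

## References

- [ABL+20] A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. Woodruff. Streaming complexity of SVMs. APPROX/RANDOM, 2020.
- [AM18] A. Abdelkader, D. Mount. Economical Delone sets for approximating convex bodies. SWAT, 2018.
- [BBW+13] T. Broderick, N. Boyd, A. Wibisono, A. Wilson, M. Jordan. Streaming variational Bayes. NeurIPS, 2013.
- [BC82] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput., 1982.
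- [BC87] J. Beck, W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.
- [BL88] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. Mathematika, 1988.
- [Cam24] T. Campbell. General bounds on the quality of Bayesian coresets. arXiv:2405.11780.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- [CIM+19] R. Curtin, S. Im, B. Moseley, K. Pruhs, A. Samadian. On coresets for regularized loss minimization. arXiv:1905.10845.
- [DCZ26] F. Di Gennaro, S. Chakraborty, N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.
- [DDK24] G. Dexter, P. Drineas, R. Khanna. The space complexity of approximating logistic loss. arXiv:2412.02639.
- [FKL+18] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. COLT, 2018.
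- [HAB17] J. Huggins, R. Adams, T. Broderick. PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. NeurIPS, 2017.
- [HCB16] J. Huggins, T. Campbell, T. Broderick. Coresets for scalable Bayesian logistic regression. NeurIPS, 2016.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
- [KN04] S. Kakade, A. Ng. Online bounds for Bayesian algorithms. NeurIPS, 2004.
- [LCKC26] J. Lee, J. Choi, D. Kim, M. Chae. Bayesian online learning in the one-pass regime: frequentist validity and uncertainty quantification. arXiv:2604.27442.
- [LLW23] Y. Li, H. Lin, D. Woodruff. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. SODA, 2023.
- [LMV19] H. Lee, O. Mangoubi, N. Vishnoi. Online sampling from log-concave distributions. NeurIPS, 2019. arXiv:1902.08179.
- [MSSW18] A. Munteanu, C. Schwiegelshohn, C. Sohler, D. Woodruff. On coresets for logistic regression. NeurIPS, 2018.
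- [NN94] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
- [NR17] H. Narayanan, A. Rakhlin. Efficient sampling from time-varying log-concave distributions. JMLR, 2017.
- [Tre13] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
- [WY23] D. Woodruff, T. Yasuda. Online Lewis weight sampling. SODA, 2023.
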